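# Near-Optimal Question Selection for Crowd Entity Resolution in a Fixed Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose questions for crowd Entity Resolution (ER) when humans can be consulted in only $r$ rounds. We use the model of Whang, Lofgren, and Garcia-Molina. Answers are error-free and independent with known probabilities, an ER algorithm maps the full set of answers to a gold standard, and the result is a set of record pairs scored by its expected $F_1$ accuracy. For every fixed $r$ and every ER algorithm given as a black box, we obtain a polynomial-time $r$-round strategy whose accuracy is within an additive $\epsilon$ of the best $r$-round strategy with $k$ questions. On $n$ records it asks $O(k\log^{4r}(n/\epsilon)/\epsilon^2)$ questions. We also show that the exponent must grow linearly with $r$. For every fixed $r\ge3$, with the ER algorithm given as an arbitrary circuit, an efficient strategy needs $(\log n)^{\Omega(r)}$ times as many questions in the worst case, unless NP has randomized quasi-polynomial-time algorithms.

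## I. INTRODUCTION

Entity Resolution (ER) determines which records in a collection describe the same entity. When a computer cannot tell whether two records match, we can pay a human to compare them. Each comparison costs money, and each wait for answers costs time. A crowd ER system therefore has to choose a small number of questions and ask them in a small number of rounds.

Whang, Lofgren, and Garcia-Molina [1] made the first goal precise. Their framework assigns a probability to each answer, accepts any ER algorithm, and measures a question by the expected $F_1$ accuracy after it is answered. Their GCER algorithm estimates the best single question, and it fills a larger batch with the $k$ questions that are best individually. They point out that this local search struggles when several answers are useful only together, and that examining all combinations of questions is too expensive. Their work leaves open whether an efficient algorithm can come close to the best overall strategy.

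A second difficulty appears once there is more than one round. To illustrate, suppose we use transitive closure and want to know whether two large clusters will merge. There are $k$ intermediate records, each matching a record of the first cluster with probability $1/k$. Each also has $k$ possible matches in the second cluster. We can ask which intermediate records join the first cluster and then examine only their matches in the second. On average this takes $2k$ of the $k^2+k$ possible questions. The first round is valuable largely because it tells us what to ask next.

Our algorithm is built on this observation. A question in the last round is scored by what it reveals about the gold standard. A question in an earlier round is scored by what it reveals about the scores of the next round. To detect answers that matter only together, we measure each score after a random part of the remaining uncertainty has been resolved.

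Our contributions are the following.

- We prove a lower bound for every fixed $r\ge 3$. Unless NP has randomized quasi-polynomial-time algorithms, competing with the best $r$-round strategy for arbitrary ER algorithms requires $(\log n)^{\Omega(r)}$ times as many questions (Section III).
- Our main result is an algorithm with overhead of the same form. For every fixed $r$ and every black-box ER algorithm, it runs in polynomial time, uses $r$ rounds, and asks $O(k\log^{4r}(n/\epsilon)/\epsilon^2)$ questions. Its accuracy is within $\epsilon$ of the best $r$-round strategy with $k$ questions (Section IV). No monotonicity or submodularity is assumed.
- We give guarantees for results that must be partitions, and for evaluating arbitrary Boolean functions of independent bits (Section V).

To our knowledge, this is the first efficient algorithm for arbitrary functions whose number of questions is nearly linear in $k$ against a benchmark with two or more rounds. Our benchmark is the best $r$-round strategy, which may be weaker than the best fully sequential one. The lower bound uses a specially built ER algorithm and does not apply to transitive closure. The results are asymptotic, and the polynomial running time has a large degree. Sections III and IV can be read independently.

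## II. PRELIMINARIES

### A. ER Model

We follow [1]. There are $n\ge2$ records and $p=\binom n2$ pairs. Each pair $e$ has a known *match probability* $P(e)$. The *possible world* $W$ contains each pair $e$ independently with probability $P(e)$.

A deterministic ER algorithm $E_R$ maps $W$ to a set of pairs $S=E_R(W)$, called the *gold standard*. Transitive closure is one example. We may run $E_R$ on any set of pairs, and we count such a call as one step. We also count a draw from an explicit rational distribution as one step.

### B. Human Interaction

A *question* on $e$ reveals whether $e\in W$. An *$r$-round strategy* asks $r$ sets of questions in turn, where each set may depend on earlier answers. It then returns a result $O$. As in [1], a result is a set of pairs. Strategies may be randomized and may compute $O$ in any way. In particular, they may rerun ER on updated similarities, as GCER does.

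### C. Evaluating ER

The $F_1$ score of $O$ against $S$ is
$$F_1(O,S)=\frac{2|O\cap S|}{|O|+|S|},\qquad F_1(\emptyset,\emptyset)=1 .$$
The *accuracy* of a strategy is the expectation of $F_1(O,S)$ over $W$ and the strategy's own random choices. We write $\mathrm{OPT}(k,r)$ for the highest accuracy of an $r$-round strategy that asks at most $k$ questions in total, with unlimited computation. Some deterministic strategy attains it.

## III. HARDNESS OF QUESTION GENERATION

We first show how many extra questions an efficient algorithm must be allowed. Quasi-polynomial time means time $2^{(\log \lambda)^{O(1)}}$ on inputs of size $\lambda$. Notation introduced in this section is not used later.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that the following holds for every fixed $r\ge3$. Suppose a randomized quasi-polynomial-time algorithm receives $P$, $k$, and a circuit for $E_R$, and asks at most $k(\log_2 n)^{cr}$ questions in any number of rounds. If its accuracy is at least $1/5$ whenever $\mathrm{OPT}(k,r)\ge 9/10$, then NP has bounded-error randomized quasi-polynomial-time algorithms.*

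### A. A Covering Problem

A *cover* of a hypergraph is a set of vertices that meets every edge. The next proposition is a version of the Lund–Yannakakis reduction [2]. We include the proof because we need a bound on the edge size.

**Proposition 3.2.** *Given a 3SAT formula of size $\lambda$, let $g=\lceil\log_2\lambda\rceil$. In time $2^{g^{O(1)}}$ we can build an integer $s\ge3$ and a hypergraph $(V,D)$ whose edges all have the same size $f=g^{O(1)}$. If the formula is satisfiable, there is a cover of size $s$. Otherwise every cover has size greater than $gs$.*

**Proof:** We use the following standard consequence of the PCP and parallel repetition theorems [3], [4], [5]. For any $\gamma\ge2$, one can construct in time $\lambda^{O(\log\gamma)}$ a biregular bipartite graph, left and right label sets of size $\gamma^{O(1)}$, and for each edge $uv$ a map $\pi_{uv}$ from left labels to right labels. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a $1/\gamma$ fraction.

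Take $\gamma=2g^2$. We make the two sides equally large by replacing the vertices of each side with equally many copies and joining all copies of adjacent vertices. This does not change the best satisfiable fraction, as one sees by keeping a random copy of each vertex. Let $s\ge3$ be the resulting number of vertices.

The hypergraph has a vertex $(u,\alpha)$ for each graph vertex $u$ and each label $\alpha$ for $u$. For each graph edge $uv$ and each set $Y$ of right labels, it has the edge
$$\{(u,\alpha):\pi_{uv}(\alpha)\in Y\}\cup\{(v,\beta):\beta\notin Y\}.$$
A satisfying labeling gives a cover of size $s$.

Conversely, suppose a cover of size at most $gs$ uses the label set $X_u$ at each $u$. Taking $Y=X_v$ shows that some labels in $X_u$ and $X_v$ satisfy $uv$. Hence labels chosen uniformly from these sets satisfy $uv$ with probability at least $4/(|X_u|+|X_v|)^2$. The mean of $|X_u|+|X_v|$ over edges is at most $2g$. By convexity, some labeling satisfies at least a $1/g^2$ fraction of the edges, so the formula is satisfiable.

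Finally, pad all edges to a common size with new private vertices. This does not change the minimum cover size. ∎

### B. Nested Instances

We now nest the covering problem $d=\lfloor (r-1)/2\rfloor\ge r/4$ times. Each level multiplies the gap by $g/8$ and adds two rounds. Assume $g\ge8$. Let $q$ and $\rho$ be the least powers of two with
$$q\ge4g^ds|D|,\qquad \rho\ge f|D|q^f|V|^d .$$
Both exceed 64. Set
$$M=\rho^2,\qquad k_\ell=(2sM)^\ell|D|q^f\rho,\qquad b_\ell=\frac{k_{\ell-1}}{|D|q^{f-1}} .$$
Then $b_\ell$ is a multiple of $q\rho$ for $\ell\ge1$. Let $\Sigma$ be the binary vector space with $q$ elements.

A *block* over a binary vector space is a string of bits whose positions are labeled by the vectors of the space, each equally often. Its value is the sum of the labels of its 1-bits.

We define functions $\phi_0,\dots,\phi_d$ from bit strings to $\Sigma$. The function $\phi_0$ is the value of a block of length $k_0$ over $\Sigma$. The input of $\phi_\ell$ consists of the following disjoint *components*.

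- For each copy number $c\le M$ and each $v\in V$, there is a *child*. It is an input of $\phi_{\ell-1}$, and we call its value $a_{c,v}$.
- For each $c\le M$, edge $h\in D$, and $\sigma\in\Sigma^h$, there is an *entry*. It is a block of length $b_\ell$ whose value consists of a symbol in $\Sigma$ and one of $\rho$ tags. The entry is *flagged* if its tag is zero. It is *active* if it is flagged and $\sigma=(a_{c,v})_{v\in h}$.
- There is one more entry, which is always active.

The value of $\phi_\ell$ is the sum of the symbols of the active entries. On a uniform input, the extra entry makes this value uniform and independent of the children's values and the tags.

The input length $n_\ell$ satisfies $n_0=k_0$ and $n_\ell=M(|V|n_{\ell-1}+qk_{\ell-1})+b_\ell$. By induction,
$$n_\ell\le q|V|^\ell k_\ell. \tag{1}$$

**Proposition 3.3.** *If there is a cover of size $s$, then $\phi_\ell$ can be computed without error in $2\ell+1$ rounds, reading at most $k_\ell$ bits of a uniform input in expectation.*

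**Proof:** For $\ell=0$, read the block. For $\ell\ge1$, first evaluate in parallel the $s$ children of each copy that lie in the cover. We now know one coordinate of $(a_{c,v})_{v\in h}$ for every $c$ and $h$.

In the next round, read the $q^{f-1}$ entries of each $(c,h)$ that agree with this coordinate, and read the extra entry. These include all active entries. In the last round, for each flagged entry found, read all bits of its $f$ children. This determines which entries are active.

For each copy, the first stage costs at most $sk_{\ell-1}$ in expectation. The second costs $|D|q^{f-1}b_\ell=k_{\ell-1}$. By (1), the expected cost of the third is at most $(|D|q^{f-1}/\rho)fn_{\ell-1}\le k_{\ell-1}$. Including the extra entry, the total is at most $M(s+3)k_{\ell-1}\le k_\ell$. ∎

For the other direction we use a simulation argument in the spirit of conflict complexity [6]. A *responder* for a function $\phi$ is a randomized procedure that receives a sealed value $y$. It must answer bit queries with the same joint distribution as a uniform point of $\phi^{-1}(y)$, and it learns $y$ only by breaking the seal. We call $\phi$ *$K$-hard* if it has a responder such that, against every query algorithm,
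$$\Pr[\text{the seal is broken}]\le \mathbb E[\text{number of queries}]/K .$$
Here we do not count queries after the one at which the seal is broken. Neither side of the inequality depends on $y$.

**Proposition 3.4.** *If every cover has size greater than $gs$, then $\phi_\ell$ is $K_\ell$-hard for $0\le\ell\le d$, where $K_\ell=(g/8)^\ell k_\ell/2$.*

**Proof:** A block of length $b$ is $(b/2)$-hard. While fewer than half of its bits have been read, the unread labels span the space, so the responder can answer with fair coins. Markov's inequality then gives the bound. This proves the case $\ell=0$.

Let $\ell\ge1$. We first consider an algorithm that requests the values of whole components. It pays $K_{\ell-1}$ for a child and $b_\ell/2\le K_{\ell-1}$ for an entry. An *outer responder* draws all child values and tags uniformly. It answers with fresh uniform symbols until the last active entry is requested. At that point it breaks the seal and chooses the symbol that gives the right sum. These answers have the required distribution. We claim that
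$$\Pr[\text{the seal is broken}]\le\mathbb E[\text{payment}]/K_\ell. \tag{2}$$

We may assume the algorithm is deterministic and makes at least one request. Run it on uniform component values, and stop it before its payment exceeds $2K_\ell=MgsK_{\ell-1}/2$. It requests at most $Mgs/2$ children. The number of entries it requests is at most
$$\frac{4K_\ell}{b_\ell}\le Mg^ds|D|q^{f-1}\le \frac{Mq^f}{4}. \tag{3}$$
In at least $M/2$ copies it requests at most $gs$ children. Each such copy $c$ has an edge $h_c$ with no requested child. Let $t_c$ be the number of requested entries of $(c,h_c)$.

Condition on the run. The entry of $(c,h_c)$ selected by its children is unrequested and flagged with probability $(1-t_c/q^f)/\rho$. These events are independent across copies, and by (3) their probabilities sum to at least $M/(4\rho)=\rho/4$. Hence all active entries are requested with probability at most
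$$e^{-\rho/4}\le\rho^{-3}\le\frac{4}{Mq^f}\le\frac{b_\ell/2}{2K_\ell}\le\frac{\mathbb E[\text{payment}]}{2K_\ell}.$$
This bounds the probability of breaking the seal with payment at most $2K_\ell$. By Markov's inequality, the payment exceeds $2K_\ell$ with probability at most $\mathbb E[\text{payment}]/(2K_\ell)$. Adding the two bounds proves (2).

To answer bit queries to $\phi_\ell$, give each component its own responder. When that responder breaks its seal, request the component's value from the outer responder. The bits have the right distribution, because the components are independent given their values.

Stop the process when the outer seal is broken. From the viewpoint of one component, the rest of the process is a randomized query algorithm. The expected payment for that component is therefore at most the expected number of queries to its bits. Summing over components and applying (2) completes the induction. ∎

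**Proof of Theorem 3.1:** Create $n_d+q$ disjoint pairs of records. The first $n_d$ pairs have probability $1/2$ and represent the input bits of $\phi_d$. The other $q$ pairs represent the elements of $\Sigma$. All pairs other than the first $n_d$ have probability 0. The circuit $E_R$ returns the single pair that represents the value of $\phi_d$. Set $k=10k_d$.

Our parameters give $\log_2 n\le d^2g^{O(1)}$. Thus $\log_2 n\le g^C$ for an absolute constant $C$ once $\lambda$ is large in terms of $r$, and the construction takes quasi-polynomial time. With $c=1/(8C)$ and $\lambda$ large,
$$k(\log_2n)^{cr}\le kg^{d/2}\le k(g/8)^d/400=K_d/20 .$$

If the formula is satisfiable, Proposition 3.3 and Markov's inequality give $\mathrm{OPT}(k,r)\ge9/10$. If it is not, answer the questions with the responder of Proposition 3.4 and a uniform sealed value. A strategy with at most $K_d/20$ questions breaks the seal with probability at most $1/20$. When the seal is intact, the result is independent of the gold pair and has expected $F_1$ at most $2/q$. The accuracy is therefore below $1/10$.

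We can distinguish accuracy at least $1/5$ from accuracy below $1/10$ by running the assumed algorithm on a constant number of sampled worlds, enforcing its time and question limits. This decides 3SAT. ∎

## IV. CROWD ER ALGORITHM

We now present the Round-aware Crowd ER algorithm (RCER). Given $\epsilon\in(0,1)$ and $r\ge1$, set
$$b=\lceil\log_2(8p/\epsilon)\rceil,\quad m=bp,\quad H=\sum_{a=1}^m\frac1a,\quad\Lambda=(r+6)\ln m,\quad N=\left\lceil\frac{96(H\Lambda)^{2r}}{\epsilon^2}\right\rceil .$$

**Theorem 4.1.** *For all $P$, $E_R$, $k$, $r$, and $\epsilon$, RCER uses $r$ rounds, asks at most $Nk$ questions per round, and has accuracy at least $\mathrm{OPT}(k,r)-\epsilon$. It takes $m^{O(r^2)}$ steps. For fixed $r$, it therefore asks $O(k\log^{4r}(n/\epsilon)/\epsilon^2)$ questions and takes time polynomial in $n$ and $1/\epsilon$.*

If $Nk\ge p$, we ask every question in the first round. From now on we assume $Nk<p$, so $N\le m$.

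### A. Bits and Weights

We first reduce to fair coins. Round each $P(e)$ to a multiple of $2^{-b}$. This changes the distribution of $W$ by at most $p2^{-b}\le\epsilon/8$ in total variation, so it changes the accuracy of any strategy by at most $\epsilon/8$. If an answer is impossible after rounding, RCER returns $\emptyset$. We use the rounded probabilities until the end of the proof.

Give each pair $e$ its own $b$ fair bits, and let a fixed $P(e)$ fraction of their values mean YES. The world is then a function of a uniform point $x\in\{-1,1\}^m$. After a human answers $e$, RCER draws the bits of $e$ uniformly among the values that agree with the answer. This has the same distribution as reading those bits of $x$. We identify a set of pairs with the set of their bits.

Next we separate the gold standard from the result, using the decomposition of $F_1$ in [7]. For a pair $e$ and a size $1\le a\le p$, define
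$$w_{e,a}(x)=\frac2a\,\mathbf 1[e\in S,\ |S|=a],\qquad h_{e,a}(O)=\frac{a}{|O|+a}\,\mathbf 1[e\in O].$$
Add one more index with $w_\bot(x)=\mathbf 1[S=\emptyset]$ and $h_\bot(O)=\mathbf 1[O=\emptyset]$. There are at most $m^2$ indices $z$, and
$$F_1(O,S)=\sum_zw_z(x)h_z(O),\qquad\sum_zw_z(x)\le2,\qquad0\le h_z\le1. \tag{4}$$

### B. Passing Weight to Earlier Questions

For a set $I$ of bits, let $[x]_I$ be the subcube of points that agree with $x$ on $I$. For a function $g\ge0$ and a subcube $C$, define
$$J_i(g;C)=\frac{\mathbb E[g\,x_i\mid C]^2}{\mathbb E[g\mid C]}$$
if bit $i$ is free in $C$ and the denominator is positive. Otherwise let $J_i(g;C)=0$.

Thus $J_i$ has the form $d^2/u$ with $|d|\le u$. This expression is at most $u$, and it is convex and positively homogeneous in $(d,u)$. In particular, $J_i(g+g';C)\le J_i(g;C)+J_i(g';C)$.

Let $\nu$ be the following distribution on sets of bits. Choose $a\in\{1,\dots,m\}$ with probability $1/(aH)$, and then choose a uniform set that omits exactly $a$ bits. For a family $v=(v_z)$ of nonnegative functions and a point $x\in C$, define
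$$\Gamma_i(v;C,x)=\mathbb E_{I\sim\nu}\sum_zJ_i\big(v_z;\,C\cap[x]_I\big).$$
This is a pointwise relative of normalized influence [8] and of the Shapley value for variance [9].

To illustrate, let $v$ be the single function indicating that $k\ge2$ given bits have product 1, and let $C$ be the whole cube. No one bit says anything about $v$, so $J_i(v;C)=0$. However, $J_i=1/2$ once the other $k-1$ bits are fixed. Averaging over $I$ gives $\Gamma_i=1/(2kH)$ for each of the $k$ bits.

The next proposition shows that a decision tree can improve a prediction about $v$ only by reading bits on which $\Gamma$ places weight.

**Proposition 4.2.** *Partition the cube into subcubes, and let $C(x)$ be the part containing $x$. Let a decision tree read the bits $Q(x)$. Suppose $v_z\ge0$ and $0\le h_z\le1$, and suppose that on each part every $h_z$ is determined by the leaf reached. Then*
$$\sqrt{\mathbb E\sum_zv_zh_z}\le\sqrt{\mathbb E\sum_z\mathbb E[v_z\mid C(x)]\,\mathbb E[h_z\mid C(x)]}+\frac H2\sqrt{\mathbb E\sum_{i\in Q(x)}\Gamma_i(v;C(x),x)} .$$

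**Proof:** For a set $I$, write $C_I=C(x)\cap[x]_I$ and define
$$M(I)=\mathbb E\sum_z\mathbb E[v_z\mid C_I]\,\mathbb E[h_z\mid C_I],\qquad G(I)=\mathbb E\sum_{i\in Q(x)}\sum_zJ_i(v_z;C_I).$$
Fix $z$ and one subcube $C_I$, and take expectations within it. Let $u=\mathbb Ev_z$. For each free bit $i$, let $d_i=\mathbb E[v_zx_i]$, $c_i=\mathbb E[h_zx_i]$, and $\delta_i=\Pr[i\in Q]$. Revealing bit $i$ changes the product of the two conditional means by $d_ic_i$ on average.

We now use an orthogonality argument familiar from [10], [11]. An unread free bit is fair given the leaf, so $c_i=\mathbb E[h_zx_i\mathbf 1[i\in Q]]$. The variables $x_i\mathbf 1[i\in Q]$ have second moments $\delta_i$. They are orthogonal, because whichever of two bits is read later is fair when it is read. By Cauchy–Schwarz and $h_z^2\le h_z$,
$$\sum_id_ic_i=\mathbb E\Big[h_z\sum_id_ix_i\mathbf 1[i\in Q]\Big]\le\sqrt{u\,\mathbb Eh_z}\ \sqrt{\sum_i\delta_id_i^2/u}.$$
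If $u=0$, the left side is zero. Summing over $z$, averaging over subcubes, and applying Cauchy–Schwarz again gives
$$\sum_{i\notin I}\big(M(I\cup\{i\})-M(I)\big)\le\sqrt{M(I)G(I)} .$$

Let $M_a$ and $G_a$ be the averages over sets $I$ that omit $a$ bits. Then $a(M_{a-1}-M_a)\le\sqrt{M_aG_a}$, which implies $\sqrt{M_{a-1}}\le\sqrt{M_a}+\sqrt{G_a}/(2a)$. Summing over $a$ and using concavity,
$$\sqrt{M_0}\le\sqrt{M_m}+\frac H2\sum_{a=1}^m\frac{\sqrt{G_a}}{aH}\le\sqrt{M_m}+\frac H2\sqrt{\mathbb E_{I\sim\nu}G(I)} .$$
This is the stated inequality. ∎

### C. RCER Algorithm

We build an $r$-round strategy in $N$ *iterations*. Iteration $t=0,\dots,N-1$ adds a *batch* $B_t^j(x)$ of at most $k$ pairs to each round $j$. The iterations are only a way of defining the strategy, and they do not add rounds. For $0\le t\le N$ and $0\le j\le r$, let
$$A_t^j(x)=\bigcup_{s<t}\ \bigcup_{1\le j'\le j}B_s^{j'}(x),\qquad C_t^j(x)=[x]_{A_t^j(x)} .$$
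Thus $C_t^j(x)$ is what the strategy built before iteration $t$ knows after round $j$.

Iteration $t$ computes weights backward. It starts with $w_t^{r+1}=w$ from (4). For $j=r,\dots,1$, it defines the family $w_t^j$, indexed by bits, as
$$w_{t,i}^j(x)=\max_{s\le t}\ \Gamma_i\big(w_s^{j+1};\,C_s^j(x),x\big). \tag{5}$$
The *score* of a pair $e$ for round $j$ is
$$\sum_{i\text{ a bit of }e}\mathbb E\big[w_{t,i}^j\mid C_t^{j-1}(x)\big]. \tag{6}$$
The batch $B_t^j(x)$ consists of the $k$ pairs outside $A_t^j(x)$ with the highest estimated scores, or all of them if fewer remain.

Since $J_i(g;C)\le\mathbb E[g\mid C]$, induction gives $\sum_iw^j_{t,i}\le2m^{r+1-j}$ at every point. All weights, and the sum of each family, are therefore at most $U=2m^r$.

Section IV-D gives a procedure Batch$(j,t)$ that estimates the scores and returns the batch. It has its own random tape, which it rereads from the beginning on every call. Besides the tapes, it sees only the batches $B_s^{j'}(x)$ with $s<t$ and $j'\le j$, and the bits of $x$ in $A_t^{j-1}(x)$. Once the tapes are fixed, all batches and weights are deterministic functions of $x$.

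> **Algorithm 1: RCER**
>
> **input:** match probabilities $P$, an ER algorithm $E_R$, and $k,r,\epsilon$
>
> **output:** a set of pairs $O$
>
> 1. Draw an independent tape for each $(j,t)$.
> 2. For $j=1,\dots,r$, compute $B_t^j=\text{Batch}(j,t)$ for $t=0,\dots,N-1$. Then ask all new pairs in these batches in one round, and draw their bits.
> 3. Compute an estimate $\hat w_z$ of $\mathbb E[w_z\mid C_N^r(x)]$ for each $z$.
> 4. Return the set $O$ that maximizes $\sum_z\hat w_zh_z(O)$.

For each fixed size $|O|$, the objective in Step 4 is a sum over the pairs in $O$. We can therefore maximize it by sorting once for each size [7].

**Proposition 4.3.** *Fix the tapes. If $x'\in C_t^j(x)$, then $B_s^{j'}(x')=B_s^{j'}(x)$ for every batch with $s\le t$ and $j'\le j+1$.*

**Proof:** Use induction on $s$. The earlier batches seen by Batch$(j',s)$ agree at $x$ and $x'$. The bits it sees lie in $A_s^{j'-1}(x)\subseteq A_t^j(x)$, so they agree too. ∎

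We use three consequences.

- For fixed $j$ and $t$, the subcubes $C_t^j(x)$ partition the cube.
- The sets $A_t^j$ and $B_t^j$ are constant on each subcube $C_t^{j-1}(x)$. In particular, round $j$ depends only on earlier answers.
- For fixed $j$, one decision tree can read $A_1^j(x),A_2^j(x),\dots$ in turn, passing through every $C_t^j(x)$.

### D. Monte-Carlo Estimation of Scores

The scores in iteration $t$ depend on how earlier iterations behave on other points. A direct simulation would recurse to depth $N$. We avoid this because every point we sample shares the required batches of the current and earlier rounds. Only later rounds have to be simulated.

**Proposition 4.4.** *Batch$(j,t)$ can be implemented in $m^{O(r^2)}$ steps with the following guarantee. For every $x$ and all fixed tapes of earlier iterations, the absolute errors of its estimated scores have expected sum at most $1/m$.*

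**Proof:** Let $L=(m^2(6m^3)^rU)^2$. We use a second procedure, Weight$(j,t,x)$, which estimates the family $w_t^j$ at $x$. It receives $x$ and the batches at $x$ with iteration below $t$ and round at most $j$.

Batch$(j,t)$ draws $L$ uniform points $x'\in C_t^{j-1}(x)$ and averages Weight$(j,t,x')$. By Proposition 4.3, the batches it must pass to Weight are the ones it already has.

Weight$(r+1,t,x)$ runs $E_R$ and returns $w(x)$ exactly. For $j\le r$, Weight$(j,t,x)$ proceeds as follows.

1. If $j<r$, compute $B_s^{j+1}(x)$ for $s=0,\dots,t-1$ by calling Batch$(j+1,s)$.
2. For each $s\le t$, draw $L$ sets $I\sim\nu$. For each $I$, each bit $i$ free in $C_s^j(x)\cap[x]_I$, and each sign, draw $L$ uniform points $x'$ of this subcube with $x'_i$ of that sign.
3. Call Weight$(j+1,s,x')$ on these points. By Proposition 4.3, the required batches are those at $x$.
4. For each index $z$, let $a_+$ and $a_-$ be the two sample means. Estimate $J_i$ by $(a_+-a_-)^2/(2a_++2a_-)$, or by 0 if both vanish. Sum over $z$, average over $I$, and maximize over $s$.

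Weight draws fresh randomness from the tape of the Batch call that invoked it. Nested Batch calls use their own tapes, which belong to earlier iterations. They therefore return exactly the batches that appear in (5).

Let $\eta_j$ bound the expected absolute error of each coordinate returned by Weight at level $j$, with $\eta_{r+1}=0$. Each sample mean has expected error at most $\eta_{j+1}+U/\sqrt L$. The formula in Step 4 is 2-Lipschitz in each nonnegative argument. There are at most $m^2$ indices $z$, the average over $I$ adds error at most $U/\sqrt L$, and there are at most $m$ values of $s$. Hence
$$\eta_j\le5m^3\big(\eta_{j+1}+U/\sqrt L\big).$$
It follows that $\eta_j+U/\sqrt L\le(6m^3)^rU/\sqrt L=m^{-2}$. This bounds the expected error of each term in (6), and there are $m$ terms in all.

Batch at level $j$ calls only Weight at level $j$, and Weight at level $j$ calls only procedures at level $j+1$. The recursion has depth at most $2r+1$, and each call makes $m^{O(r)}$ further calls. The total time is $m^{O(r^2)}$. ∎

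### E. Accuracy of RCER

We next show that the total weight stays small over all iterations. Batches in one round never repeat a pair, so their scores must then be small on average. By Proposition 4.2, small scores leave little advantage to any $r$-round strategy.

Let $\theta=m^{-5}$, so that $\ln(U/\theta)\le\Lambda$.

**Proposition 4.5.** *Let $0\le g\le U$. For any decision tree, let $\mathrm{path}(x)$ be the set of subcubes it visits on $x$. Then*
$$\mathbb E\sum_i\max_{C\in\mathrm{path}(x)}J_i(g;C)\le2\Lambda^2\,\mathbb Eg+(m+2\Lambda)\theta .$$

**Proof:** Extend the tree so that it reads every bit. Let $X_i$ be the value of $J_i(g;C)$ at the node that reads bit $i$. Up to that node, $\mathbb E[gx_i\mid C]$ and $\mathbb E[g\mid C]$ are martingales. By convexity, $J_i$ is a nonnegative submartingale up to that node, and it is zero afterward.

Doob's inequality gives $\Pr[\max J_i\ge y]\le\mathbb EX_i/y$. Since $J_i\le U$, integrating over $\theta\le y\le U$ yields
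$$\mathbb E\max J_i\le\theta+\Lambda\,\mathbb EX_i .$$

When a node reads a bit, the conditional mean $u$ of $g$ becomes $u+d$ or $u-d$ with equal probability. For $|y|\le1$ we have $(1+y)\ln(1+y)+(1-y)\ln(1-y)\ge y^2$. Thus $u\ln u$ increases by at least $d^2/(2u)$ in expectation. Summing along the path,
$$\sum_i\mathbb EX_i\le2\big(\mathbb E[g\ln g]-\mathbb Eg\,\ln\mathbb Eg\big)\le2\,\mathbb Eg\,\ln\frac{U}{\mathbb Eg}\le2(\Lambda\,\mathbb Eg+\theta).$$
The last step uses $y\ln(\theta/y)\le\theta$. Combining the two bounds proves the claim. ∎

**Proposition 4.6.** *Fix the tapes, and let $\mu_j=\mathbb E\sum_iw_{N-1,i}^j$. Then $\mu_j+1\le3(2\Lambda^2)^{r+1-j}$ for $1\le j\le r+1$.*

**Proof:** We have $\mu_{r+1}\le2$ by (4). For $j\le r$, let $\Delta_{s,z}=w_{s,z}^{j+1}-w_{s-1,z}^{j+1}$, with $w_{-1,z}^{j+1}=0$. The weights are nondecreasing in $s$, so $0\le\Delta_{s,z}\le U$. Also $\sum_{s,z}\mathbb E\Delta_{s,z}=\mu_{j+1}$. By (5) and the subadditivity of $J_i$,
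$$w_{N-1,i}^j(x)\le\mathbb E_{I\sim\nu}\sum_{s,z}\ \max_{t<N}J_i\big(\Delta_{s,z};\,C_t^j(x)\cap[x]_I\big).$$

For fixed $I$, consider the tree that reads $I$ and then reads $A_1^j(x),A_2^j(x),\dots$. All subcubes in the maximum lie on its path. Apply Proposition 4.5 to each of the at most $m^3$ functions $\Delta_{s,z}$. Since $m\ge4$,
$$\mu_j\le2\Lambda^2\mu_{j+1}+m^3(m+2\Lambda)\theta\le2\Lambda^2\mu_{j+1}+\Lambda .$$
Therefore $\mu_j+1\le2\Lambda^2(\mu_{j+1}+1)$. ∎

**Proof of Theorem 4.1:** The bounds on rounds, questions, and time follow from Algorithm 1 and Propositions 4.3 and 4.4. It remains to bound the accuracy.

Let $T$ be an optimal deterministic $r$-round strategy with $k$ questions for the rounded probabilities. Let its accuracy be $\mathrm{OPT}'$ and its result be $O_T(x)$. Let $Q^j(x)$ be the bits of the pairs it asks in its first $j$ rounds.

Fix the tapes and an iteration $t<N$. Define
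$$V_t=\mathbb E\max_O\mathbb E[F_1(O,S)\mid C_t^r(x)],\qquad\alpha_j=\mathbb E\sum_{i\in Q^j(x)\setminus A_t^j(x)}w_{t,i}^j(x),$$
with $\alpha_0=0$, and define $V_N$ in the same way. Let $\gamma_t^j$ be the expected sum of the $k$ highest true scores (6) among pairs outside $A_t^j(x)$.

We first apply Proposition 4.2 to the partition $C_t^r$, the family $w$, the functions $h_z(O_T(x))$, and the tree $T$. The quantity under the first root on the right is an average value of results chosen independently of $S$ within each part, so it is at most $V_t$. More information cannot lower the best accuracy, so $V_t\le V_N$. In the second root, $\Gamma_i$ vanishes for $i\in A_t^r(x)$ and is at most $w^r_{t,i}$ otherwise. Hence
$$\sqrt{\mathrm{OPT}'}\le\sqrt{V_N}+\frac H2\sqrt{\alpha_r}. \tag{7}$$

Next, for $1\le j\le r$, we apply Proposition 4.2 to the partition $C_t^{j-1}$, the family $w_t^j$, the functions
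$$h_i(x)=\mathbf 1[i\in Q^j(x)\setminus A_t^j(x)],$$
and the tree formed by the first $j-1$ rounds of $T$. This tree determines $Q^j$, and $A_t^j$ is constant on each part, so the hypothesis holds.

Within a part, the probabilities that the pairs belong to $Q^j$ lie in $[0,1]$ and sum to at most $k$. The quantity under the first root is therefore at most $\gamma_t^j$. The quantity under the second root is zero for $j=1$. For $j\ge2$ it is at most $\alpha_{j-1}$, by (5) and because $\Gamma_i$ vanishes on $A_t^{j-1}(x)$. Hence
$$\sqrt{\alpha_j}\le\sqrt{\gamma_t^j}+\frac H2\sqrt{\alpha_{j-1}}. \tag{8}$$
Combining (7) and (8) gives, for every $t<N$,
$$\sqrt{\mathrm{OPT}'}\le\sqrt{V_N}+\sum_{j=1}^r\Big(\frac H2\Big)^{r+1-j}\sqrt{\gamma_t^j}. \tag{9}$$

We now bound the scores. The batch $B_t^j$ is constant on each part $C_t^{j-1}$, so its expected true score is $\mathbb E\sum_{i\in B_t^j(x)}w_{t,i}^j(x)$. For fixed $x$ and $j$, the batches are disjoint and $w_t^j\le w_{N-1}^j$. These expected scores thus sum over $t$ to at most $\mu_j$.

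Choosing a batch by estimated scores loses at most the total estimation error. By Proposition 4.4, this loss has mean at most $1/m\le1/N$ over the tapes. With Proposition 4.6, we obtain
$$\frac1N\sum_{t<N}\mathbb E_{\rm tapes}\,\gamma_t^j\le\frac{3(2\Lambda^2)^{r+1-j}}{N}.$$
Let $\bar V=\mathbb E_{\rm tapes}V_N$. Average (9) over $t$ and the tapes, and use the concavity of the square root. Since $H\Lambda/\sqrt2\ge2$,
$$\sqrt{\mathrm{OPT}'}-\sqrt{\bar V}\le\sqrt{\frac3N}\sum_{\ell=1}^r\Big(\frac{H\Lambda}{\sqrt2}\Big)^\ell\le\sqrt{\frac6N}\,(H\Lambda)^r\le\frac\epsilon4 .$$
Both accuracies are at most 1, so
$$\bar V\ge\mathrm{OPT}'-\epsilon/2. \tag{10}$$

Finally, Step 3 of Algorithm 1 uses $\lceil(8m^2/\epsilon)^2\rceil$ fresh samples. This is $m^{O(1)}$ because $\epsilon^{-2}\le N\le m$. The expected total error of the $\hat w_z$ is then at most $\epsilon/4$. Since $0\le h_z\le1$, Step 4 loses at most $\epsilon/4$ against $\bar V$. Undoing the rounding costs $\epsilon/8$ for the optimum and $\epsilon/8$ for RCER. The total loss is at most $\epsilon$. ∎

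## V. OTHER RESULTS AND ACCURACY MEASURES

Some applications require the result to be a partition of the records. The proof of (10) is unchanged if both $T$ and the maximum in $V_t$ are restricted to partitions. The same questions therefore suffice to compete with the best strategy that returns a partition. However, sorting no longer implements Step 4. The following efficient alternative is useful when the optimum is close to 1.

**Proposition 5.1.** *Replace Steps 3 and 4 by drawing a uniform point of $C_N^r(x)$ and returning the output of $E_R$ on its world. The accuracy is at least $\mathrm{OPT}(k,r)^2-2\epsilon$. The result is a partition whenever $E_R$ returns partitions.*

**Proof:** For nonempty $O$ and $S$,
$$F_1(O,S)=2\int_0^\infty\sum_e\mathbf 1[e\in O]\exp(-y|O|)\ \mathbf 1[e\in S]\exp(-y|S|)\,dy .$$
Hence $F_1(O,S)=\langle\psi(O),\psi(S)\rangle$ for unit vectors $\psi(\cdot)$ in a Hilbert space, where $\psi(\emptyset)$ is orthogonal to all the others.

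On a part $C$, every result has accuracy at most $\|\mathbb E[\psi(S)\mid C]\|$. An independent sample has accuracy equal to the square of this norm. By convexity, the overall accuracy is at least $\bar V^2$ under the rounded probabilities. By (10) and the rounding bound, the true accuracy is at least $\mathrm{OPT}(k,r)^2-5\epsilon/4-\epsilon/8$. ∎

The selection of questions uses $F_1$ only through (4), so it applies to other objectives of that form.

**Proposition 5.2.** *Fix $r$. Let $\phi$ be a Boolean function, given as a black box, of $p$ independent bits with known probabilities. Let $\mathrm{opt}$ be the least error of an $r$-round strategy that reads at most $k$ bits. There is an $r$-round strategy with error at most $\mathrm{opt}+\epsilon$ that reads $O(k\log^{4r}(2p/\epsilon)/\epsilon^2)$ bits and runs in time polynomial in $p$ and $1/\epsilon$.*

**Proof:** Treat the input bits as pairs, and use $w_z=\mathbf 1[\phi=z]$ and $h_z(O)=\mathbf 1[O=z]$ for $z\in\{0,1\}$ in the proof of Theorem 4.1. ∎

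## VI. RELATED WORK

Our model and objective come from [1], which proves that expected accuracy is #P-hard to compute and evaluates GCER experimentally. References [12] and [13] study how to order questions so that transitivity resolves all records. References [14] and [15] select questions when humans make mistakes. Reference [16] studies the number of queries needed to learn a partition exactly in few rounds. Reference [17] gives an optimal sequential strategy for finding the connected components of a graph with independent edges exactly. In comparison, we allow any ER algorithm and compete, on each instance, with the best accuracy available for a given number of questions and rounds.

Many guarantees for adaptive information gathering rely on diminishing returns [18]. References [19] and [20] treat stochastic submodular cover with a limited number of rounds. In comparison, our objective need not be submodular, as the parity example in Section IV-B shows.

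The closest results concern arbitrary Boolean functions under the uniform distribution. Iyer, Tal, and Whitmeyer [8] show that $O(k/\epsilon^2)$ coordinates, sampled by normalized influence, predict a function within $\epsilon$ of the best $k$ coordinates. This is the one-round case, where their bound is better than ours. Their use of random restrictions at all scales is the precursor of our distribution $\nu$. We keep the weights as functions of the unknown input, so that they can be predicted in turn, and we bound their total over all iterations.

Blanc, Lange, and Tan [21] give a greedy strategy with error $O(\epsilon)$ and expected cost $k\,\mathrm{Inf}(\phi)/\epsilon^2$, where $k$ is the optimal expected cost for error $\epsilon$. The total influence $\mathrm{Inf}(\phi)$ can be of order $k$ even for a function computed in one round. In [22] they obtain error $O(\mathrm{opt})+\epsilon$ with $O(k^3/\epsilon^3)$ queries. Both results use sequential strategies and a fully sequential benchmark. In comparison, Proposition 5.2 restricts the benchmark to a fixed number of rounds, keeps that number of rounds, and is nearly linear in $k$.

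Hardness is known for computing the optimal cost of exact formula evaluation [23] and for approximating decision tree size in learning [24]. In comparison, Theorem 3.1 bounds the number of questions, tolerates a large loss of accuracy, and shows how the gap grows with the number of rounds.

## VII. CONCLUSION

We have shown that, in the model of [1] and for any fixed number $r$ of rounds, an efficient strategy can come within any constant $\epsilon$ of the optimal $r$-round accuracy by asking $(\log n)^{O(r)}$ times as many questions. It needs no extra rounds and uses the ER algorithm only as a black box. For arbitrary ER algorithms and fixed $r\ge3$, the exponent is optimal up to a constant factor unless NP has randomized quasi-polynomial-time algorithms. It remains open whether transitive closure admits a smaller overhead, and whether scores like ours can be computed quickly enough for practical use.
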